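\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{claimproof}{\begin{proof}[Proof of the claim]\renewcommand{\qedsymbol}{$\lhd$}}{\end{proof}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\enc}{\mathrm{enc}}
\newcommand{\Fq}{\mathbb{F}_q}

\title{The Optimal Compression Ratio of Variable Shift SDDs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Variable Shift SDD (VS-SDD) is a variant of the Sentential Decision Diagram (SDD) that shares substructures between isomorphic subtrees of the vtree, and only between such subtrees.
Nakamura, Denzumi and Nishino, who introduced it, showed that on $M$ variables this sharing can save a factor of $\Omega(M/\log M)$ and cannot save more than a factor of $M$.
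In this paper, we prove that neither bound is tight: the largest possible factor is $\Theta(M/\log\log\log M)$.
More generally, every VS-SDD of size $s\ge 16$ has an equivalent SDD of size $O(sM/\log\log s)$ with the same vtree, and this is optimal for all large $M$ and all $s$ with $8\log M\le s\le 2^{M/10^4}$.
The lower bound is attained by explicit functions with compressed and trimmed VS-SDDs.
It holds against SDDs with any vtree, and even against arbitrary circuits in decomposable negation normal form.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Decision diagrams represent Boolean functions compactly by storing each repeated subfunction once.
The best known example is the \emph{Ordered Binary Decision Diagram} (OBDD)~\cite{bryant}.
The \emph{Sentential Decision Diagram} (SDD)~\cite{darwiche} replaces the variable order of an OBDD by a binary tree over the variables, called a vtree.
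It retains a polytime Apply operation and can be exponentially smaller than an OBDD~\cite{bova}.

Nakamura, Denzumi and Nishino~\cite{ndn} extended this sharing with the \emph{Variable Shift SDD} (VS-SDD).
When two subtrees of the vtree are isomorphic, one VS-SDD node can stand both for a function on the first subtree and for its copy on the second.
Their \emph{identical vtree rule} restricts sharing to this situation, and we follow them in adopting it throughout.
Their main theorem on size gives functions on $O(2^j)$ variables that have compressed VS-SDDs of size $O(j)$ but need SDDs of size $\Omega(2^j)$ with any vtree.
Thus, on $M$ variables, shifting can save a factor of $\Omega(M/\log M)$.
They also noted that it saves at most a factor of $M$, because no node has more than $M$ copies.

Both bounds come from direct counts.
The lower bound says that an SDD must mention every variable, so it cannot exceed $M$.
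It gives no separation once the VS-SDD itself has size $M$ or more.
The upper bound allows every node to be copied $M$ times.

In this paper, we determine the worst-case cost of removing the shifts up to a constant factor.
The idea behind the answer is as follows.
A node on a subtree with $L$ variables has at most $M/L$ copies, so a large saving requires most of the diagram to lie on small subtrees.
However, there are only $2^{2^L}$ functions of $L$ variables.
A diagram of size $s$ therefore needs $L$ to be at least about $\log\log s$.
The difficult part is to find a function for which this limit is reached and for which no other vtree gives a cheaper SDD.
Our function states that many points lie on the graph of one low-degree polynomial.

We prove the following results.
\begin{itemize}
\item Every VS-SDD of size $s\ge16$ on $M$ variables has an equivalent SDD of size $O(sM/\log\log s)$ with the same vtree (Theorem~\ref{thm:upper}).
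\item For all large $M$ and all $s$ with $8\log M\le s\le 2^{M/10^4}$, some function of $M$ variables has a compressed and trimmed VS-SDD of size at most $s$ but needs size $\Omega(sM/\log\log s)$ as an SDD with any vtree. The same bound holds for every circuit in decomposable negation normal form (DNNF), with no requirement of structure or determinism (Theorem~\ref{thm:lower}).
\item Consequently, the largest ratio of minimum SDD size to minimum VS-SDD size on $M$ variables is $\Theta(M/\log\log\log M)$ (Theorem~\ref{thm:ratio}).
\end{itemize}
In the setting of~\cite{ndn}, with $O(2^j)$ variables and VS-SDD size $O(j)$, the lower bound rises from $\Omega(2^j)$ to $\Omega(j2^j/\log\log j)$, and it cannot be raised further.

Sect.~\ref{sec:related} discusses earlier work and the origins of our techniques.
Sect.~\ref{sec:prelim} fixes notation, and Sect.~\ref{sec:sdd} recalls SDDs and VS-SDDs.
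Sect.~\ref{sec:size} presents the bounds, and Sect.~\ref{sec:conclusion} concludes.
The Appendix contains the proofs of the three lemmas used for the lower bound.

\section{Related Works}
\label{sec:related}

Sharing up to a shift of variables goes back to attributed edges~\cite{minato} and differential BDDs~\cite{anuchitanukul}.
Bart et al.~\cite{bart} considered sharing under more general symmetries.
CFLOBDDs reuse substructures through a form of procedure call and can be exponentially smaller than OBDDs~\cite{sistla}.
In the opposite direction, Zhi and Reps~\cite{zhi} proved a tight cubic bound on the size of a CFLOBDD in terms of the quasi-reduced OBDD with the same order.
The knowledge compilation map~\cite{map} and its recent successor~\cite{zoo} compare languages up to polynomial or quasipolynomial changes in size, which is coarser than the comparison made here.
For VS-SDDs versus SDDs, we know of no earlier improvement on either bound of~\cite{ndn}.

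Our proofs use several classical ideas.
Bounding the bottom levels of a diagram by the number of all functions on few variables is standard for OBDDs~\cite{liaw}.
Graphs of low-degree polynomials are a well-known family of sets with small intersections; see, e.g.,~\cite{nw}.
We represent this family by cutting its members into short pieces and tabulating the pieces, which is Lupanov's method for rectifier networks.
The principle that small intersections prevent the sharing of wires is due to Nechiporuk and was extended by Mehlhorn and by Pippenger.
Both methods are presented in the survey of Jukna and Sergeev~\cite{js}.
The exchange of subtrees between certificates of a DNNF is taken from Bova et al.~\cite{bcms}, and error-correcting codes have been used for DNNF lower bounds by Mengel~\cite{mengel}, among others.

The additional difficulty here is that the same family of sets must be paid for again on each of many blocks of variables, although a DNNF may split and interleave the blocks as it likes.
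The usual rectangle argument charges one gate in each certificate.
We charge a wire for a constant fraction of all blocks in each certificate, and we show that a wire charged for many blocks lies in few certificates.

\section{Preliminaries}
\label{sec:prelim}

Logarithms are to base $2$.
A \emph{model} of a Boolean function is a satisfying assignment, and a function is \emph{trivial} if it is constant.
For a set of variables $\mathbf{Y}$ and an assignment $u$ to it, $[\mathbf{Y}=u]$ denotes the minterm whose only model is $u$.
The distance between two binary words is their Hamming distance.

A \emph{DNNF}~\cite{map} is a circuit with $\wedge$-gates and $\vee$-gates whose leaves are literals or constants, such that the children of each $\wedge$-gate have pairwise disjoint variable sets.
Here the variable set $\var(g)$ of a gate $g$ consists of the variables in the subcircuit rooted at $g$, and we regard leaves as gates.
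The size of a DNNF is its number of wires.

\section{SDDs and Variable Shift SDDs}
\label{sec:sdd}

A \emph{vtree} is an ordered full binary tree whose leaves are labeled bijectively by the variables.
The \emph{shape} of a vtree node is its subtree, regarded as an unlabeled ordered tree.
A vtree is \emph{right-linear} if every left child is a leaf.

\begin{definition}[\cite{darwiche}]
An SDD respecting a vtree node $v$ is one of the following.
\begin{itemize}
\item A constant $\top$ or $\bot$.
\item A literal of the variable at $v$, when $v$ is a leaf.
\item A \emph{decomposition} $\{(\alpha_1,\beta_1),\dots,(\alpha_t,\beta_t)\}$, when $v$ is internal. It represents $\bigvee_i(\alpha_i\wedge\beta_i)$. Each \emph{prime} $\alpha_i$ is an SDD respecting a node in the left subtree of $v$, and each \emph{sub} $\beta_i$ is an SDD respecting a node in the right subtree. The primes must be satisfiable, mutually exclusive and exhaustive.
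\end{itemize}
The pairs $(\alpha_i,\beta_i)$ are called \emph{elements}.
An SDD is stored as a directed acyclic graph (DAG), and its size is the total number of elements.
\end{definition}

An SDD is \emph{compressed} if the subs of each decomposition represent distinct functions.
It is \emph{trimmed} if no decomposition has the form $\{(\top,\beta)\}$ or $\{(\alpha,\top),(\neg\alpha,\bot)\}$.
For a given vtree, every function has exactly one compressed and trimmed SDD once identical nodes are merged~\cite{darwiche}; we call it \emph{canonical}.
Any SDD of size $s$ can be read as a DNNF of size at most $3s$.

To define VS-SDDs, number the vtree nodes in preorder and let $v_k$ be the node numbered $k$.

\begin{definition}[\cite{ndn}]
A VS-SDD is a pair $(\alpha,k)$ of a \emph{structure} $\alpha$ and an \emph{offset} $k$.
It represents a function $\langle\alpha,k\rangle$ and is one of the following.
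\begin{itemize}
\item $\alpha$ is $\top$ or $\bot$, and $k$ is ignored.
\item $\alpha$ is a positive or negative literal symbol and $v_k$ is a leaf. Then $\langle\alpha,k\rangle$ is the corresponding literal of the variable at $v_k$.
\item $\alpha$ is a decomposition $\{([\alpha_i,\delta_i],[\beta_i,\varepsilon_i])\}_{i=1}^{t}$ and $v_k$ is internal. Then
\[
\langle\alpha,k\rangle=\bigvee_{i}\bigl(\langle\alpha_i,k+\delta_i\rangle\wedge\langle\beta_i,k+\varepsilon_i\rangle\bigr).
\]
Here $(\alpha_i,k+\delta_i)$ and $(\beta_i,k+\varepsilon_i)$ are VS-SDDs whose offsets lie in the left and right subtrees of $v_k$, respectively, and the primes satisfy the same conditions as in an SDD.
\end{itemize}
The structures are stored as a DAG subject to the \emph{identical vtree rule}: all the vtree nodes at which one decomposition node is used have the same shape.
The size is the total number of elements in this DAG.
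\end{definition}

The pairs of a structure and an offset that are reachable from $(\alpha,k)$ form an equivalent SDD, which we call the \emph{unfolding}.
A VS-SDD is compressed or trimmed if its unfolding is.
Differences of preorder numbers within a subtree depend only on its shape.
Hence a structure built for one vtree node can be used at every node of that shape, where it represents the same function of the corresponding variables.

\section{The Size of VS-SDDs Relative to SDDs}
\label{sec:size}

We first bound the cost of removing the shifts from above.
We then give functions that meet this bound, and finally we derive the optimal ratio.

\subsection{The Limit of Compression}

\begin{theorem}
\label{thm:upper}
Let $s\ge16$, and suppose that $f$ has a VS-SDD of size at most $s$ with a vtree on $M$ variables.
Then $f$ has an SDD with the same vtree of size at most
\[
\frac{sM}{\lfloor\log\log s\rfloor}+M\sqrt{s}\,\log s=O\!\left(\frac{sM}{\log\log s}\right).
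\]
If the VS-SDD is compressed, so is the SDD.
\end{theorem}

\begin{proof}
Put $L=\lfloor\log\log s\rfloor$.
Call a vtree node \emph{large} if its subtree has at least $L$ leaves, and \emph{small} otherwise.
Distinct vtree nodes of the same shape have disjoint subtrees.
By the identical vtree rule, a decomposition node used at a large vtree node is therefore used with at most $M/L$ offsets.
So the unfolding has at most $sM/L$ elements at large vtree nodes.

Now replace each node of the unfolding that respects a small vtree node by the canonical SDD of its function, and merge identical nodes.
The replacement lies within the same subtree and preserves the function of every prime and sub above it.
The result is thus an SDD for $f$, and it is compressed if the unfolding was.
A small vtree node now carries at most $2^{2^{L-1}}\le\sqrt{s}$ decompositions.
Each has at most $2^{L-1}\le\log s$ elements, because its primes are satisfiable and mutually exclusive.
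There are fewer than $M$ internal vtree nodes, and the bound follows.
\end{proof}

\subsection{Functions That Reach the Limit}
\label{sec:functions}

\begin{theorem}
\label{thm:lower}
There is a constant $c>0$ such that the following holds for all sufficiently large $M$ and all $s$ with $8\log M\le s\le2^{M/10^4}$.
There is a Boolean function $f$ of $M$ variables such that
\begin{enumerate}
\item with a particular vtree, $f$ has a compressed and trimmed VS-SDD of size at most $s$, and
\item every DNNF for $f$, and every SDD for $f$ with any vtree, has size at least $c\,sM/\log\log s$.
\end{enumerate}
\end{theorem}

We now define the functions.
Let $m$ be a sufficiently large integer, and let $q$ and $\lambda$ be the powers of two with
\[
m^2\le q<2m^2,\qquad \frac{m}{4\log q}<\lambda\le\frac{m}{2\log q}.
\]
Put
\[
w=2^m,\qquad d=4\lambda,\qquad r=32d,\qquad b=150\log q,\qquad \ell=\log(q/\lambda).
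\]
For large $m$, these parameters satisfy
\begin{equation}
\label{eq:param}
q^{\lambda}\le\sqrt{w},\qquad w\le q^{d},\qquad 36\le d\le\sqrt{q},\qquad q\ge2^{33},\qquad rb\le9600\,m.
\end{equation}

Identify the field $\Fq$ with $\{0,1\}^{\log q}$.
For $u\in\{0,1\}^m$, pad $u$ with zeros to $d\log q$ bits and read the result as the coefficients of a polynomial $p_u$ of degree less than $d$ over $\Fq$.
We call the elements of $\Fq^2$ \emph{points} and write
\[
T_u=\{(a,p_u(a)) : a\in\Fq\}
\]
for the graph of $p_u$.
There are $w$ such graphs, each with $q$ points.
Since the polynomials are distinct,
\begin{equation}
\label{eq:intersect}
|T_u\cap T_{u'}|<d\qquad\text{for } u\ne u'.
\end{equation}

Points are written in an error-correcting code.
The next lemma follows from the standard Gilbert--Varshamov and Plotkin arguments, which we give in the Appendix.

\begin{lemma}
\label{lem:code}
There is a map $\enc\colon\Fq^2\to\{0,1\}^b$, whose values we call codewords, with the following properties.
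\begin{enumerate}
\item[(a)] The first $\ell$ bits of $\enc(a,y)$ are the first $\ell$ bits of $a$.
\item[(b)] The codewords of distinct points have distance at least $2b/5$.
\item[(c)] At most six codewords extend any given assignment to $b/3$ or more positions.
\end{enumerate}
\end{lemma}

A \emph{group} of variables consists of a \emph{selector} $\mathbf{Y}$ with $m$ variables and $r$ \emph{blocks} $\mathbf{X}_1,\dots,\mathbf{X}_r$ with $b$ variables each.
Let $B_u$ be the function of a block whose models are the codewords of the points in $T_u$, and define
\[
F_m(\mathbf{Y},\mathbf{X}_1,\dots,\mathbf{X}_r)=\bigvee_{u\in\{0,1\}^m}\Bigl([\mathbf{Y}=u]\wedge\bigwedge_{i=1}^{r}B_u(\mathbf{X}_i)\Bigr).
\]
In words, every block encodes a point on the graph named by the selector.
Let $f_{m,n}$ be the conjunction of $n$ copies of $F_m$ on disjoint groups.

\begin{lemma}
\label{lem:vs}
For all sufficiently large $m$ and every power of two $n$, the function $f_{m,n}$ has a compressed and trimmed VS-SDD of size at most $3wq/\lambda+4\log n$.
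\end{lemma}

\begin{lemma}
\label{lem:dnnf}
For all sufficiently large $m$ and every $n\ge1$, every DNNF for $f_{m,n}$ has size at least $nwq/2$.
\end{lemma}

Both lemmas are proved in full in the Appendix; their ideas are as follows.
For Lemma~\ref{lem:vs}, we cut each $T_u$ into $q/\lambda$ pieces of $\lambda$ points.
There are so few possible pieces that storing all of them is cheap, and then each $B_u$ costs $q/\lambda$ elements.
Shifting makes this one collection of $w$ nodes available to all $nr$ blocks.

For Lemma~\ref{lem:dnnf}, consider a gate that contains a block and is used with two different values of the selector.
If the variables outside the gate determine the selector, then by~\eqref{eq:intersect} the gate admits fewer than $d$ points in that block.
So covering $T_u$ should take about $q/d$ wires that serve $u$ alone, and this should be so for each block.
The expected total is of order $nr\cdot w\cdot q/d=\Theta(nwq)$.
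The code ensures that splitting a block between gates does not avoid this cost.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $t(m)=3wq/\lambda=\Theta(2^m m\log m)$, and take the largest $m$ with $t(m)\le s/2$.
Since $s\ge8\log M$, this $m$ exists and tends to infinity with $M$.
From $t(m+1)=O(t(m))$ we get $t(m)=\Theta(s)$.
Moreover, $m\le\log s\le M/10^4$.
By~\eqref{eq:param}, a group has $N=m+rb\le9601\,m\le M$ variables.

Let $n$ be the largest power of two with $nN\le M$, so that $n>M/(2N)$.
Let $f$ be $f_{m,n}$, regarded as a function of $M$ variables.
The unused variables, if any, are placed in a separate subtree under a new root of the vtree.
Lemma~\ref{lem:vs} gives a compressed and trimmed VS-SDD of size at most $s/2+4\log M\le s$.

Fixing the unused variables turns a DNNF for $f$ into a DNNF for $f_{m,n}$ of the same size.
By Lemma~\ref{lem:dnnf}, this size is at least
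\[
\frac{nwq}{2}\ge\frac{M}{4N}\cdot\frac{\lambda\,t(m)}{3}
=\Omega\!\left(\frac{sM}{\log m}\right)=\Omega\!\left(\frac{sM}{\log\log s}\right),
\]
where we used $\lambda=\Theta(m/\log m)$ and $N=O(m)$.
The bound for SDDs follows with the loss of a factor of three.
\end{proof}

Taking $M=2^j$ and $s=8j$, and using Theorem~\ref{thm:upper} for optimality, we obtain the tight form of the separation in~\cite{ndn}.

\begin{corollary}
There are functions $f_j$ of $2^j$ variables that have compressed VS-SDDs of size $O(j)$ and require SDDs of size $\Omega(j2^j/\log\log j)$ with any vtree.
Conversely, every function with a VS-SDD of size $O(j)$ on $O(2^j)$ variables has an SDD of size $O(j2^j/\log\log j)$.
\end{corollary}

The two theorems also cover diagrams of polynomial size.
For every fixed $\gamma>0$, the worst-case SDD size of a function with a VS-SDD of size at most $M^{\gamma}$ is $\Theta(M^{\gamma+1}/\log\log M)$.

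\subsection{The Optimal Ratio}

Let $\mathrm{SDD}(f)$ and $\mathrm{VS}(f)$ be the minimum sizes of an SDD and a VS-SDD for $f$, each taken over all vtrees on the variables of $f$.

\begin{theorem}
\label{thm:ratio}
As $f$ ranges over the functions of $M$ variables other than constants and literals,
\[
\max_f\frac{\mathrm{SDD}(f)}{\mathrm{VS}(f)}=\Theta\!\left(\frac{M}{\log\log\log M}\right).
\]
The same holds if both minima are restricted to compressed diagrams, or if the numerator is replaced by the minimum DNNF size.
\end{theorem}

\begin{proof}
In all three versions, the lower bound is Theorem~\ref{thm:lower} with $s=8\log M$.

For the upper bound, consider a VS-SDD of size $s\ge1$, and let $M$ be large.
If $s>(\log M)/4$, Theorem~\ref{thm:upper} gives an SDD that is larger by a factor of $O(M/\log\log\log M)$.
Suppose that $s\le(\log M)/4$.
The DAG has at most $2s$ edges, and a path from the root is determined by its set of edges.
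Each path determines an offset, so every node is used with at most $4^s\le\sqrt{M}$ offsets.
The unfolding is then larger by a factor of at most $\sqrt{M}$.
Both conversions preserve compression, and passing to a DNNF costs a factor of at most three.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

We determined how much variable shifting can save over SDDs.
For $8\log M\le s\le2^{M/10^4}$, removing the shifts from a VS-SDD of size $s$ costs size $\Theta(sM/\log\log s)$ in the worst case, and the largest ratio over all sizes is $\Theta(M/\log\log\log M)$.
In this worst case, changing the vtree or moving to arbitrary DNNFs gains only a constant factor over the direct conversion.
The results are asymptotic, and we have not optimized the large constants in the construction.
Our upper bounds use the identical vtree rule; we leave open the optimal ratio for diagrams that may also share nodes between different shapes.

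\appendix

\section{Appendix: Detailed Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
We choose the codewords one point at a time.
At least $2^b/q$ words have the prefix required by (a).
By Hoeffding's inequality, the number of words at distance less than $2b/5$ from a given word is at most $2^b e^{-b/50}<2^b/q^3$.
The fewer than $q^2$ codewords chosen earlier thus exclude fewer than $2^b/q$ words.
We take the lexicographically first remaining word with the required prefix.
This gives (a) and (b).

For (c), suppose that $K\ge2$ codewords agree on at least $b/3$ positions.
Each of the other positions separates at most $K^2/4$ pairs of them.
Summing the distances over all pairs gives
\[
\binom{K}{2}\cdot\frac{2b}{5}\le\frac{2b}{3}\cdot\frac{K^2}{4}.
\]
Hence $6(K-1)\le5K$, that is, $K\le6$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:vs}]
We first describe the vtree.
Call the first $\ell$ variables of a block its \emph{header} $\mathbf{H}$ and the others its \emph{body}.
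The vtree of a block has a right-linear vtree for the header on the left and one for the body on the right.
The vtree of a group has a right-linear vtree for the selector on the left, and a complete binary tree joining the $r$ block vtrees on the right; note that $r$ is a power of two.
Finally, a complete binary tree joins the $n$ group vtrees.
Each structure below is built once and used only at vtree nodes of one shape, so the identical vtree rule holds.

\emph{Right-linear parts.}
On these subtrees we use canonical SDDs.
On a right-linear vtree, each decomposition of a canonical SDD has two elements whose primes are literals, and it represents a nontrivial subfunction obtained by fixing a prefix of the variables.
For a minterm, these subfunctions are minterms on suffixes.
So all minterms on $t$ variables together need at most $2\sum_{i=1}^t2^i\le4\cdot2^t$ elements.
The minterms of the selector and the header thus cost at most $4w+4q/\lambda$.

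For $z\in\{0,1\}^{\ell}$, let $C_{u,z}$ be the function of the body obtained from $B_u$ by setting $\mathbf{H}=z$.
By Lemma~\ref{lem:code}(a), its models are the bodies of the $\lambda$ codewords $\enc(a,p_u(a))$ for which $a$ begins with $z$.
It is determined by $z$ and by $\lambda$ values of $p_u$, so there are at most $(q/\lambda)q^{\lambda}$ distinct functions $C_{u,z}$.
For each length of prefix, a function with $\lambda$ models has at most $\lambda$ nontrivial subfunctions, and so does its negation.
Therefore all the functions $C_{u,z}$ and $\neg C_{u,z}$ cost at most $4\lambda b\cdot(q/\lambda)q^{\lambda}=4bq^{\lambda+1}$ elements.

\emph{Blocks.}
We use the decompositions
\[
B_u=\{([\mathbf{H}=z],\,C_{u,z})\}_{z},\qquad
\neg B_u=\{([\mathbf{H}=z],\,\neg C_{u,z})\}_{z}.
\]
Since $\ell<2b/5$, distinct codewords have distinct bodies.
For fixed $u$, the functions $C_{u,z}$ therefore have nonempty and pairwise disjoint sets of models.
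So the subs are distinct and nontrivial, and the decompositions are compressed and trimmed.
Their total size is $2wq/\lambda$.

\emph{Conjunctions.}
Suppose that we have structures for a nontrivial function $A$ and for $\neg A$ on some shape.
Consider a vtree node whose two children have that shape, and let $A'$ and $A''$ be the copies of $A$ on the children.
Then
\begin{equation}
\label{eq:double}
A'\wedge A''=\{(A',A''),(\neg A',\bot)\},\qquad
\neg(A'\wedge A'')=\{(A',\neg A''),(\neg A',\top)\}.
\end{equation}
These decompositions are compressed and trimmed.
They add only four elements, because $A'$ and $A''$ share a structure, as do their negations.
Applying~\eqref{eq:double} $\log r$ times for each $u$, we obtain all the functions $A_u=\bigwedge_{i=1}^rB_u(\mathbf{X}_i)$ and their negations with $4w\log r$ further elements.

\emph{Groups.}
The functions $A_u$ are distinct and nontrivial, so
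\[
F_m=\{([\mathbf{Y}=u],\,A_u)\}_{u},\qquad \neg F_m=\{([\mathbf{Y}=u],\,\neg A_u)\}_{u}
\]
are compressed and trimmed decompositions with $2w$ elements in total.
Applying~\eqref{eq:double} another $\log n$ times yields $f_{m,n}$.

Deleting unreachable nodes and merging identical nodes of the same shape can only reduce the size.
The size is thus at most
\[
\frac{2wq}{\lambda}+\Bigl(6w+4w\log r+\frac{4q}{\lambda}+4bq^{\lambda+1}\Bigr)+4\log n.
\]
Since $q^{\lambda}\le\sqrt{w}$, the expression in parentheses is $O(w\log m)$.
As $q/\lambda\ge m$, it is at most $wq/\lambda$ for large $m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dnnf}]
Take a DNNF for $f_{m,n}$.
Propagate constants, contract gates with one child, and split gates with more than two children.
This at most doubles the size.
We obtain a DNNF $D$ without constants in which every internal gate has two children, and it suffices to show that $D$ has at least $nwq$ wires.
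Put $\rho=d/q$.
By~\eqref{eq:param},
\begin{equation}
\label{eq:rho}
\rho\le q^{-1/2}\le1/4\qquad\text{and}\qquad\rho^{2d}\le q^{-d}\le1/w.
\end{equation}

\medskip
\emph{Generic models.}
A model of $F_m$ consists of a selector value $u$ and a sequence of $r$ points of $T_u$, so there are $wq^r$ models.
Call a model \emph{generic} if, for every $u'\ne u$, fewer than $4d$ of its blocks encode points of $T_{u'}$.
Let $G$ be the set of generic models.
The definition has the following immediate consequence.
\begin{itemize}
\item[($*$)] If any model of $F_m$ agrees with a generic model on $4d$ blocks, the two have the same selector value.
\end{itemize}

\begin{claim}
\label{clm:generic}
$|G|\ge wq^r/2$.
\end{claim}
\begin{claimproof}
Fix $u$ and choose the $r$ points uniformly and independently from $T_u$.
By~\eqref{eq:intersect}, each lies in a given other graph with probability at most $\rho$.
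Take a union bound over $u'$ and over the sets of $4d$ blocks.
By~\eqref{eq:rho} and~\eqref{eq:param}, the model fails to be generic with probability at most
\[
w\,2^r\rho^{4d}\le2^{32d}q^{-d}\le1/2.\qedhere
\]
\end{claimproof}

\emph{Certificates.}
A \emph{certificate} of $D$ is a subcircuit obtained by starting at the root and keeping both child wires of each $\wedge$-gate reached and one child wire of each $\vee$-gate reached.
An assignment is a model of $D$ exactly when it satisfies all the literals of some certificate.
By decomposability, a certificate is a tree, and if it contains a gate $g$, then the variables of $\var(g)$ occur in it only in the subtree at $g$.
Every certificate mentions all block variables.
Otherwise, flipping an omitted block variable in an assignment satisfying the certificate would give two codewords at distance one.

Regard $G^n$ as a set of models of $f_{m,n}$.
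For each $x\in G^n$, fix a certificate $\tau_x$ that $x$ satisfies.
For a gate $g$ and a wire $e$, let
\[
S_g=\{x\in G^n: g\in\tau_x\},\qquad S_e=\{x\in G^n: e\in\tau_x\}.
\]
If $e$ joins $g$ to its child $h$, then $S_e\subseteq S_g\cap S_h$.

For $x,x'\in S_g$, let $x\oplus_g x'$ be the assignment that equals $x$ on $\var(g)$ and $x'$ elsewhere.
It is a model of $f_{m,n}$, though not necessarily a member of $G^n$.
Indeed, it satisfies the certificate obtained from $\tau_{x'}$ by replacing the subtree at $g$ with that of $\tau_x$.

Until the final count, we fix one group, and the words ``block'' and ``selector'' refer to this group.
We say that a block is
\begin{itemize}
\item \emph{inside} $g$ if more than $2b/3$ of its variables are in $\var(g)$,
\item \emph{outside} $g$ if fewer than $b/3$ of its variables are in $\var(g)$, and
\item \emph{cut} by $g$ otherwise.
\end{itemize}
Two codewords that agree on more than $2b/3$ positions are equal, by Lemma~\ref{lem:code}(b).
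Hence $x\oplus_g x'$ agrees with $x$ on the whole of each block inside $g$, and with $x'$ on the whole of each block outside $g$.
Call $g$ \emph{private} if all members of $S_g$ have the same selector value.

\begin{claim}
\label{clm:gate}
Every gate $g$ has the following properties.
\begin{enumerate}
\item[(i)] A block cut by $g$ takes at most $d$ values on $S_g$.
\item[(ii)] If at least $4d$ blocks are inside $g$ and at least $4d$ are outside $g$, then $g$ is private.
\item[(iii)] If at least $4d$ blocks are outside $g$ and $g$ is not private, then each block inside $g$ takes at most $d$ values on $S_g$.
\end{enumerate}
\end{claim}
\begin{claimproof}
We may assume that $S_g$ is nonempty.

(i) The set $\var(g)$ divides the block into two parts, each with at least $b/3$ variables.
Fix $x'\in S_g$.
For every $x\in S_g$, the block holds a codeword in both $x\oplus_g x'$ and $x'\oplus_g x$.
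By Lemma~\ref{lem:code}(c), there are at most six possibilities for $x$ on each part.
So the block takes at most $36\le d$ values.

(ii) Let $x,x'\in S_g$.
The model $x\oplus_g x'$ agrees with $x$ on $4d$ blocks and with $x'$ on $4d$ blocks.
By ($*$), all three have the same selector value.

(iii) Take $x',x''\in S_g$ with distinct selector values $u',u''$, and let $x\in S_g$ be arbitrary.
By ($*$), the model $x\oplus_g x'$ has selector value $u'$.
It agrees with $x$ on each block inside $g$, so the point that $x$ encodes in such a block lies in $T_{u'}$.
Using $x''$ in place of $x'$, this point also lies in $T_{u''}$.
The bound follows from~\eqref{eq:intersect}.
\end{claimproof}

\emph{Charging blocks to wires.}
A block is \emph{narrow} at a wire $e$ if it takes at most $d$ values on $S_e$.
We say that $e$ \emph{pins} a block if the block is narrow at $e$ and at least one of the following holds:
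\begin{enumerate}
\item[(P1)] all members of $S_e$ have the same selector value;
\item[(P2)] at least $4d$ blocks of the group are narrow at $e$.
\end{enumerate}

\begin{claim}
\label{clm:many}
For every $x\in G^n$, at least $4d$ blocks of the group are pinned by wires of $\tau_x$.
\end{claim}
\begin{claimproof}
In this proof, children are always taken in $\tau_x$.
Suppose that a block is inside a gate $g$ of $\tau_x$.
Then $g$ is not a leaf.
All variables of the block that lie in $\var(g)$ occur in $\tau_x$ below $g$, and $g$ has at most two children.
So one child has more than $b/3$ of them.
Thus
\begin{itemize}
\item[($**$)] a block inside a gate of $\tau_x$ is inside or cut by some child of that gate.
\end{itemize}

All $r=32d$ blocks are inside the root.
Let $g^*$ be a lowest gate of $\tau_x$ that has more than $16d$ blocks inside it.
If a child of $g^*$ cuts at least $4d$ blocks, the wire to that child pins them, by Claim~\ref{clm:gate}(i) and (P2), and we are done.

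Otherwise, fewer than $8d$ blocks are cut by children of $g^*$.
By ($**$), more than $8d$ blocks are inside children of $g^*$, so some child $g_0$ has more than $4d$ blocks inside it.
By the choice of $g^*$, at most $16d$ blocks are inside $g_0$.
Fewer than $4d$ are cut by $g_0$, so more than $12d$ are outside it.
By Claim~\ref{clm:gate}(ii), $g_0$ is private.
The blocks outside $g_0$ are also outside every descendant of $g_0$.

We show that each block $\mathbf{X}$ inside $g_0$ is pinned by a wire of $\tau_x$.
Walk down from $g_0$, maintaining that the current gate $g$ is private and that $\mathbf{X}$ is inside $g$.
By ($**$), $g$ has a child $h$ such that $\mathbf{X}$ is inside $h$ or cut by $h$.
The wire $e$ from $g$ to $h$ satisfies (P1), since $S_e\subseteq S_g$.
If $h$ cuts $\mathbf{X}$, then $e$ pins $\mathbf{X}$ by Claim~\ref{clm:gate}(i).
If $\mathbf{X}$ is inside $h$ and $h$ is not private, then $e$ pins $\mathbf{X}$ by Claim~\ref{clm:gate}(iii).
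In the remaining case we continue from $h$.
Since $\tau_x$ is finite, one of the first two cases eventually occurs.
\end{claimproof}

\emph{The final count.}
We now consider all $n$ groups.
Let $\kappa_j(e)$ be the number of blocks of group $j$ that $e$ pins, and put $\kappa(e)=\sum_j\kappa_j(e)$.

\begin{claim}
\label{clm:few}
Every wire $e$ satisfies $\kappa(e)\,|S_e|\le(4\rho/w)\,|G|^n$.
\end{claim}
\begin{claimproof}
Let $J=\{j:\kappa_j(e)\ge1\}$, which we may assume to be nonempty.
Let $P_j\subseteq G$ be the projection of $S_e$ to group $j$, and put $\mu_j=|P_j|/|G|$.

Fix $j\in J$ and write $k=\kappa_j(e)$.
For each selector value, $P_j$ contains at most $d^kq^{r-k}=\rho^kq^r$ models.
If (P1) holds for group $j$, only one selector value occurs, so $|P_j|/(wq^r)\le\rho^k/w$.
If (P2) holds, then $k\ge4d$, and~\eqref{eq:rho} gives
\[
\frac{|P_j|}{wq^r}\le\rho^k\le\rho^{k/2}\rho^{2d}\le\frac{\rho^{k/2}}{w}.
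\]
In either case, Claim~\ref{clm:generic} yields $\mu_j\le2\rho^{\max\{1,k/2\}}/w$.
Since $\rho\le1/4$, we have $k\rho^{\max\{1,k/2\}}\le2\rho$ for every integer $k\ge1$.
Therefore
\[
\kappa_j(e)\,\mu_j\le4\rho/w\qquad\text{and}\qquad\mu_j\le1/2\qquad\text{for all } j\in J.
\]
The set $S_e$ is contained in the product of its projections, so
\[
\frac{\kappa(e)\,|S_e|}{|G|^n}
\le\sum_{j\in J}\kappa_j(e)\,\mu_j\prod_{i\in J\setminus\{j\}}\mu_i
\le|J|\,2^{1-|J|}\cdot\frac{4\rho}{w}\le\frac{4\rho}{w}.\qedhere
\]
\end{claimproof}

Let $W$ be the number of wires of $D$.
Applying Claim~\ref{clm:many} to every group and then Claim~\ref{clm:few} to every wire, we obtain
\[
4dn\,|G|^n\le\sum_{x\in G^n}\sum_{e\in\tau_x}\kappa(e)=\sum_{e}\kappa(e)\,|S_e|\le W\cdot\frac{4\rho}{w}\,|G|^n.
\]
Hence $W\ge ndw/\rho=nwq$, as required.
\end{proof}

\end{document}
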